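# Synchronization and Colored Noise: A Speed Limit for Learning by Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that cannot compute gradients can still learn, by moving its parameters along their own random fluctuations under the control of a scalar teaching signal. We ask how fast such learning can be when the fluctuations have a fixed correlation time $\varepsilon$. For $n$ coupled learners with $d\ge n+2$ parameters and Ornstein–Uhlenbeck perturbations, the best exponential rate is shown to be exactly $n/(\varepsilon(d-n-1))$. No causal teaching signal does better, even one of unlimited amplitude that knows the optimum. On an isotropic quadratic, ordinary parallel stochastic gradient descent reaches this limit as its gain and coupling grow. We also find the least possible mean-square error at every time. Under ambient noise, its steady-state value falls as $1/n^2$ for $n\ll d$. Finally, the limit is computed for Matérn perturbations of every order $\nu$. It is finite precisely when $\nu$ is an integer and $n\nu\le d-2$.

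## 1 Introduction

Learning by trial and error asks very little of the hardware on which it runs. Each parameter fluctuates, a single number reports on performance, and each parameter is moved in proportion to that number times its own fluctuation. This principle underlies weight perturbation (Jabri and Flower, 1992), simultaneous perturbation (Spall, 1992), stochastic extremum seeking (Liu and Krstic, 2010), and recent models of synaptic plasticity (García Fernández et al., 2024).

Bouvrie and Slotine (2013, Section 6) study a continuous-time version, *parallel stochastic gradient descent* (PSGD). Their perturbations are Ornstein–Uhlenbeck (OU) processes with correlation time $\varepsilon$, and several learners may be synchronized by diffusive coupling. As $\varepsilon\to0$, they obtain a convergence rate proportional to the gain times the perturbation variance. They note the apparent paradox that this rate can be made arbitrarily large, and show that large perturbations cost variance at equilibrium. This leaves the rate itself unexamined. *If $\varepsilon$ is fixed and everything else may be chosen freely, how fast can the network learn, and how much does synchronization help?*

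Existing results do not settle even whether the answer is finite. In discrete time with independent perturbations, the best learning rate of weight perturbation is of order $1/d$ (Werfel et al., 2005), and isotropic direct search needs on the order of $d$ steps to halve its error (Jägersküpper, 2007). These are the closest antecedents of our bound, but they rest on counting fresh directions. An OU path spans $\mathbb R^d$ in every time interval, and its past predicts its future.

For linear recursions driven by Markov noise, Huang et al. (2002) characterize the stable gains spectrally. For the continuous flow $\dot x=-\gamma zz^\top x$, which is the linear part of PSGD, adaptive filter theory gives rate bounds over classes of persistently exciting signals $z$ (Sondhi and Mitra, 1976). The worst-case rate tends to *zero* at high gain (Chitour et al., 2021). We know of no earlier exact high-gain rate for OU signals, and of no bound covering all causal rules.

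In this paper we answer the question exactly. The part of the error orthogonal to the current perturbations is, after rescaling, a Bessel process, and the teaching signal controls only the clock of that process. This gives limits on speed and precision for every rule and every objective (Section 3). We then show that synchronized PSGD attains both limits, and bound its rate at finite gain (Section 4). Lastly, we find that the speed limit persists for smoother noise of integer order, and disappears at every fractional order (Section 5). Proofs are collected in the Appendix.

## 2 Learning by perturbation on a network

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

### 2.1 Perturbation noise

There are $n$ learners, each with $d$ parameters. Learner $i$ is perturbed by the $i$-th column $Z_t^i$ of a stationary $d\times n$ OU process
$$
\mathrm dZ_t=-Z_tM\,\mathrm dt+\mathrm dB_t\,S. \tag{1}
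$$
Here $B$ is a matrix of independent Brownian motions for a filtration $(\mathcal F_t)$, the matrices $M$ and $S$ are constant, and the eigenvalues of $M$ have positive real part. Put $Q=S^\top S$. The rows of $Z_t$ are independent $\mathcal N(0,C)$ vectors, where $M^\top C+CM=Q$. We assume that $C$ is positive definite.

The *standard case* is that of independent perturbations with variance $\sigma^2$ and correlation time $\varepsilon$:
$$
M=I/\varepsilon,\qquad S=\sigma\sqrt{2/\varepsilon}\,I,\qquad \operatorname{tr}M=n/\varepsilon .
$$

### 2.2 Network structure and teaching signals

Starting from deterministic values, the parameters $u^i_t\in\mathbb R^d$ obey
$$
\mathrm du^i_t=a^i_tZ^i_t\,\mathrm dt-\sum_jL_{ij}u^j_t\,\mathrm dt+\sigma_w\,\mathrm dW^i_t . \tag{2}
$$
The matrix $L$ is a symmetric network Laplacian. The ambient noises $W^i$ are $(\mathcal F_t)$-Brownian motions, independent of each other and of $B$.

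A *teaching signal* is any progressively measurable process $a_t\in\mathbb R^n$ whose paths are locally integrable. We impose no bound or moment condition on it. PSGD on an objective $J$ is the choice $a^i=-\gamma[J(u^i+Z^i)-J(u^i)]$. A general signal may use the history of the whole network, and it may know the target $u^*\in\mathbb R^d$.

Let $x^i=u^i-u^*$, and let $x=\frac1n\sum_ix^i$ be the error of the center of mass. The coupling cancels in the average, so
$$
\mathrm dx_t=\tfrac1nZ_ta_t\,\mathrm dt+\tfrac{\sigma_w}{\sqrt n}\,\mathrm d\overline W_t \tag{3}
$$
with $\overline W$ a standard Brownian motion. Our lower bounds use only (3). They also bound the average error of the individual learners, because $\frac1n\sum_i|x^i|^2\ge|x|^2$. When $\sigma_w=0$, the *rate* of a teaching signal is
$$
r=\liminf_{t\to\infty}\,-\tfrac1t\log|x_t| .
$$

Any limit on $r$ must come from causality. The Gramian $\int_0^TZ_tZ_t^\top\mathrm dt$ is almost surely invertible for each $T>0$, so a teacher who could see the future of the noise could steer $x$ to zero in any time.

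## 3 Colored noise imposes a speed limit

Let $m=d-n\ge1$, and define
$$
G_t=Z_t^\top Z_t,\quad P_t=I-Z_tG_t^{-1}Z_t^\top,\quad \rho_t=\tfrac12\operatorname{tr}(QG_t^{-1}),\quad R_t=\int_0^t\rho_s\,\mathrm ds .
$$
The error splits as $x=Px+Zc$, where $c=G^{-1}Z^\top x$. The teacher can change $c$ as quickly as it likes. The remainder $Px$ behaves as follows.

**Lemma 3.1.** *Almost surely $G_t$ is invertible for all $t$. For every teaching signal, the process $X_t=e^{2R_t}|P_tx_t|^2$ satisfies*
$$
X_t=X_0+m\tau_t+N_t,\qquad \tau_t=\int_0^te^{2R_s}\Bigl(|Sc_s|^2+\frac{\sigma_w^2}{n}\Bigr)\mathrm ds, \tag{4}
$$
*where $N$ is a continuous local martingale with $\mathrm d\langle N\rangle_t=4X_t\,\mathrm d\tau_t$.*

Equation (4) is that of the squared length of an $m$-dimensional Brownian motion run with the clock $\tau$. The contraction factor $e^{-R_t}$ depends on the noise alone. The teacher can only slow or hasten the clock, and Brownian motion in two or more dimensions does not converge to the origin on any clock.

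**Theorem 3.1.** *Let $n\le d-2$, $\sigma_w=0$ and $x_0\ne0$. Almost surely $R_t/t\to\Lambda^*$, and every teaching signal satisfies*
$$
r\le\Lambda^*:=\frac{\operatorname{tr}M}{d-n-1}\qquad\text{almost surely.} \tag{5}
$$
*If $n\le d-3$, then moreover, for each $\theta\in(0,1)$,*
$$
\mathbb P\bigl(|x_t|\ge\theta\,|P_0x_0|\,e^{-R_t}\ \text{for all }t\ge0\bigr)\ge1-\theta^{\,d-n-2}.
$$

In the standard case $\Lambda^*=n/(\varepsilon(d-n-1))$, whatever the amplitude $\sigma$.

### 3.1 Mean-square error and ambient noise

We next allow $\sigma_w\ge0$ and consider finite times. Set
$$
\psi(t)=\mathbb E\,e^{-2R_t},\qquad \mathcal E(T)=\frac md\,|x_0|^2\,\psi(T)+\frac{m\sigma_w^2}{n}\int_0^T\psi(t)\,\mathrm dt .
$$

**Theorem 3.2.** *Let $n\le d-3$. Every teaching signal satisfies $\mathbb E|x_T|^2\ge\mathcal E(T)$ for all $T>0$. Furthermore,*
$$
\exp\Bigl(-\frac{2t\operatorname{tr}M}{d-n-1}\Bigr)\le\psi(t)\le\exp\Bigl(-\frac{2t\operatorname{tr}M}{d-n}\Bigr). \tag{6}
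$$
*In the standard case, the limit $\mathcal E(\infty)$ therefore obeys*
$$
\frac{\varepsilon\sigma_w^2\,(d-n)(d-n-1)}{2n^2}\le\mathcal E(\infty)\le\frac{\varepsilon\sigma_w^2\,(d-n)^2}{2n^2}. \tag{7}
$$

## 4 Reaching the limit with synchronization

The bounds above hold for an omniscient teacher, but a rule that only evaluates the objective can attain them. Take $J(u)=\frac12|u-u^*|^2$, and use PSGD with a central difference:
$$
a^i=-\tfrac\gamma2\bigl[J(u^i+Z^i)-J(u^i-Z^i)\bigr]=-\gamma\langle x^i,Z^i\rangle . \tag{8}
$$
The system (2) is now linear in $\mathbf x=(x^1,\dots,x^n)$. Let $\Phi_t$ be its propagator when $\sigma_w=0$. The norm $\|\Phi_t\|$ is nonincreasing. By the subadditive ergodic theorem (Kingman, 1973), almost surely
$$
\Lambda(\gamma,L):=-\lim_{t\to\infty}\tfrac1t\log\|\Phi_t\|=-\lim_{t\to\infty}\tfrac1t\mathbb E\log\|\Phi_t\|\ \ge\ -\mathbb E\log\|\Phi_1\| . \tag{9}
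$$
The one-sided difference used by Bouvrie and Slotine adds a forcing term that does not depend on the state. For that rule, $\Lambda(\gamma,L)$ is the rate at which two trajectories driven by the same noise contract toward each other.

Let $\underline\lambda$ be the second smallest eigenvalue of $L$, with $\underline\lambda=\infty$ if $n=1$.

**Theorem 4.1.** *Under the rule (8), the following hold as $\min(\gamma,\underline\lambda)\to\infty$.*

1. *If $n\le d-2$, then $\Lambda(\gamma,L)\to\Lambda^*$. If $n=d-1$, then $\Lambda(\gamma,L)\to\infty$.*
2. *If $n\le d-3$, then $\mathbb E\bigl[\frac1n\sum_i|x^i_T|^2\bigr]\to\mathcal E(T)$ for each $T>0$.*
3. *If $n\le d-3$, then the steady-state error $\lim_{T\to\infty}\mathbb E\bigl[\frac1n\sum_i|x^i_T|^2\bigr]$ tends to $\mathcal E(\infty)$.*

Hence $\Lambda^*$ is exactly the supremum of the achievable rates, and $\mathcal E(T)$ is exactly the infimum of the achievable mean-square errors. The mechanism is visible in (4). High gain keeps each $x^i$ orthogonal to its own perturbation, and coupling makes the $x^i$ agree. Together they force $c\approx0$, which stops the teacher's part of the clock.

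### 4.1 Finite gain

How much gain is needed? Consider a perfectly synchronized population, whose members share one state and average their updates:
$$
\dot x=-\tfrac\gamma nZ_tZ_t^\top x . \tag{10}
$$
For $n=1$ this is simply a single learner using (8). Let $\Lambda_\gamma$ be its rate, defined as in (9).

**Proposition 4.1.** *In the standard case, for all $n,d\ge1$ and $\gamma,\sigma,\varepsilon>0$,*
$$
\max\Bigl\{\frac1{\gamma\sigma^2},\ \frac{\varepsilon(d-n-1)}n\Bigr\}\le\frac1{\Lambda_\gamma}\le\frac1{\gamma\sigma^2}+\frac{\varepsilon(d+n+1)}n .
$$

As $\varepsilon\to0$ we recover the homogenized rate $\gamma\sigma^2$, as in Theorem 6.1 of Bouvrie and Slotine (2013). For $n\ll d$, that approximation is accurate while $\gamma\sigma^2\varepsilon\ll n/d$, and the rate saturates beyond this scale.

### 4.2 Discussion

1. *The limit can be severe.* One learner with $10^4$ parameters and a correlation time of 10 ms needs about 100 s for each factor of $e$ in accuracy, however it is taught.
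2. *The objective is irrelevant to the bound.* The difference of two solutions of (2) driven by the same noise obeys (3) with $\sigma_w=0$. So (5) also bounds the contraction rate of PSGD on any objective.
3. *Redundancy helps twice.* At fixed gain, synchronization reduces variance by a factor $1/n$ (Tabareau et al., 2010). It also multiplies the attainable rate by at least $n$, which explains the factor $1/n^2$ in (7).
4. *Coupling the noise sources raises the limit.* If the perturbations come from the noise network of Bouvrie and Slotine, then $M=(L_z+\eta I)/\varepsilon$. Their regularization parameter is proportional to the trace of $(L_z+\eta I)^{-1}$, while the speed limit is proportional to the trace of $L_z+\eta I$.
5. *Eligibility traces do not remove the limit.* Suppose the updates follow a trace $Y$ with $\varepsilon'\dot Y=Z-Y$. Then $(Z,Y)$ has the form (1) with $2n$ columns, so $r\le n(1/\varepsilon+1/\varepsilon')/(d-2n-1)$ when $2n\le d-2$.
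6. *Attainment by PSGD uses isotropy.* By a linear change of variables, the first part of Theorem 4.1 extends to a quadratic with Hessian $A\succ0$ when the perturbations are $A^{-1/2}Z^i$. We do not determine the high-gain rate of PSGD when the perturbations are not matched to $A$.

## 5 Smooth and fractional perturbations

One might expect the speed limit to vary gradually with the spectrum of the noise. To test this, let the entries of $Z_t$, $t\in\mathbb R$, be independent stationary centered Gaussian processes with Matérn spectral density proportional to
$$
(1+\varepsilon^2\omega^2)^{-\nu},\qquad \nu>\tfrac12 .
$$
The standard case is $\nu=1$. Let $\mathcal F_t$ be generated by $(Z_s)_{s\le t}$, and take $\sigma_w=0$ and $x_0\ne0$. Let $\Lambda^*(\nu)$ be the supremum of the numbers $\lambda$ such that some teaching signal in (3) has $r\ge\lambda$ almost surely.

**Theorem 5.1.** *For all $n,d\ge1$ and $\nu>\frac12$,*
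$$
\Lambda^*(\nu)=\begin{cases}\dfrac{n\nu}{\varepsilon\,(d-n\nu-1)}&\text{if $\nu$ is an integer and } n\nu\le d-2,\\[2mm] \infty&\text{otherwise.}\end{cases}
$$

At integer order, integration by parts lets the teacher act along the first $\nu-1$ derivatives of the noise, a device familiar from singular control (Goh, 1966). Each learner then counts as $\nu$ learners.

At fractional order, a causal high-frequency filter extracts from $Z$ a drift proportional to $\sin\pi\nu$, with arbitrarily small variance. This is analogous to arbitrage for fractional Brownian motion (Rogers, 1997). The signals we construct use knowledge of $u^*$, and their bandwidth grows with the desired rate. Theorem 5.1 concerns what is causally possible, and makes no claim about PSGD for $\nu\ne1$.

## Appendix A: Proofs

We use standard stochastic calculus as in Revuz and Yor (1999). In particular, a continuous local martingale on a stochastic interval $[0,\zeta)$ cannot tend to $-\infty$ as $t\uparrow\zeta$, because it is a time-changed Brownian motion.

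The process $G$ is a Wishart process. The determinant equation (11) and the associated exponential local martingale are known tools for such processes (Bru, 1991; Donati-Martin et al., 2004). We rederive them in the form needed here.

### A.1 Proof of Lemma 3.1

Write $Z^+=G^{-1}Z^\top$ and $\ell(Z)=\frac12\log\det G$. For a small increment $H$,
$$
\ell(Z+H)=\ell(Z)+\operatorname{tr}(Z^+H)+\tfrac12\operatorname{tr}(G^{-1}H^\top PH)-\tfrac12\operatorname{tr}\bigl((Z^+H)^2\bigr)+O(|H|^3).
$$
Under the Itô rules with $H=\mathrm dB\,S$, we have $H^\top PH=mQ\,\mathrm dt$ and $\operatorname{tr}((Z^+H)^2)=|SZ^+|^2\mathrm dt=2\rho\,\mathrm dt$. So, up to the first time $\zeta$ at which $G$ is singular,
$$
\ell_t-\ell_0=(m-1)R_t-t\operatorname{tr}M+K_t,\qquad \langle K\rangle_t=2R_t, \tag{11}
$$
where $\mathrm dK=\operatorname{tr}(Z^+\mathrm dB\,S)$. If $\zeta<\infty$, then $\ell_t\to-\infty$. Since $m\ge1$, this would force $K_t\to-\infty$. Hence $\zeta=\infty$.

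Now let $F(Z,x)=|Px|^2$ and $y=Px$. Since $x=y+Zc$,
$$
F(Z+H,x)=\min_{b\in\mathbb R^n}|(y-Hc)-(Z+H)b|^2 .
$$
Also $(Z+H)^\top(y-Hc)=H^\top y-Z^\top Hc+O(|H|^2)$. Up to terms of third order, therefore,
$$
\begin{aligned}
F(Z+H,x)&=|y-Hc|^2-|G^{-1/2}(H^\top y-Z^\top Hc)|^2\\
&=|y|^2-2y^\top Hc+|PHc|^2-y^\top HG^{-1}H^\top y+2y^\top HZ^+Hc .
\end{aligned}
$$
With $H=\mathrm dB\,S$, the three quadratic terms contribute $m|Sc|^2\mathrm dt$, $-2\rho|y|^2\mathrm dt$ and $0$. The last vanishes because $Z^+y=0$.

In the variable $x$, the function $F$ has gradient $2y$ and Laplacian $2m$. Because $y^\top Z=0$, neither the drift $-ZM$ of $Z$ nor the drift $Za/n$ of $x$ contributes. Itô's formula gives
$$
\mathrm dF=\Bigl[m\Bigl(|Sc|^2+\frac{\sigma_w^2}n\Bigr)-2\rho F\Bigr]\mathrm dt-2y^\top\mathrm dB\,Sc+\frac{2\sigma_w}{\sqrt n}\,y^\top\mathrm d\overline W . \tag{12}
$$
Multiplying by $e^{2R_t}$ yields (4) and the stated quadratic variation. ∎

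### A.2 Proof of Theorem 3.1

The matrix $G_0$ is Wishart with $d$ degrees of freedom and scale $C$. For fixed $v\neq0$, the ratio $v^\top C^{-1}v/v^\top G_0^{-1}v$ has the $\chi^2_{m+1}$ law (Muirhead, 1982, Section 3.2). The Lyapunov equation gives $\operatorname{tr}(QC^{-1})=2\operatorname{tr}M$. Consequently
$$
\mathbb E\rho_0=\frac{\operatorname{tr}M}{m-1}\quad(m\ge2),\qquad \mathbb E\rho_0=\infty\quad(m=1). \tag{13}
$$
The ergodic theorem now gives $R_t/t\to\Lambda^*$.

Almost surely $X_0>0$. Until $X$ hits zero, (4) gives
$$
\mathrm d\log X=(m-2)X^{-1}\mathrm d\tau+X^{-1}\mathrm dN .
$$
For $m\ge2$, the process $\log X$ is thus bounded below by a continuous local martingale. It follows that $X$ neither hits zero nor tends to zero. Since $|x_t|\ge e^{-R_t}\sqrt{X_t}$, we obtain (5).

For $m\ge3$, put $q=(m-2)/2$. For $\delta\ge0$, Itô's formula gives
$$
\mathrm d(X+\delta)^{-q}=-qm\delta\,(X+\delta)^{-q-2}\mathrm d\tau-q(X+\delta)^{-q-1}\mathrm dN . \tag{14}
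$$
Taking $\delta=0$, we see that $(X_t/X_0)^{-q}$ is a positive local martingale starting from $1$. By the maximal inequality, it ever exceeds $\theta^{-2q}$ with probability at most $\theta^{2q}=\theta^{m-2}$. ∎

### A.3 Proof of Theorem 3.2

*A change of measure.* By Lévy's theorem, $B'=\int G^{-1/2}Z^\top\mathrm dB$ is a matrix Brownian motion, and
$$
\mathrm dG=(d\cdot Q-M^\top G-GM)\,\mathrm dt+G^{1/2}\mathrm dB'S+S^\top\mathrm dB'^{\top}G^{1/2}.
$$
The coefficients are locally Lipschitz on the positive definite cone, which $G$ never leaves. So $G$ is adapted to the filtration generated by $G_0$ and $B'$. By martingale representation, $\mathbb E[e^{-2R_T}\mid\mathcal F_t]$ is a function of $G_0$ plus a stochastic integral against $B'$.

By (12) and $Z^\top y=0$, the process $N$ has zero covariation with $B'$. Girsanov's theorem shows that $N$ remains a local martingale on $[0,T]$ under
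$$
\mathrm d\mathbb P'=\psi(T)^{-1}e^{-2R_T}\,\mathrm d\mathbb P .
$$

*The lower bound.* By (14), $(X+1)^{-q}$ is a bounded local supermartingale under $\mathbb P'$, hence a supermartingale. Jensen's inequality then gives $\mathbb E'[X_T\mid\mathcal F_\varsigma]\ge X_\varsigma$ for every stopping time $\varsigma\le T$. This step is why no moment condition on the teaching signal is needed.

Take stopping times $\varsigma_k\uparrow T$ that localize $N$ under $\mathbb P'$. By (4) and monotone convergence,
$$
\mathbb E'X_T\ge\lim_k\mathbb E'X_{\varsigma_k}=\mathbb E'X_0+m\,\mathbb E'\tau_T .
$$
Multiply by $\psi(T)$ and discard $|Sc|^2$:
$$
\mathbb E|P_Tx_T|^2\ge\mathbb E\bigl[e^{-2R_T}|P_0x_0|^2\bigr]+\frac{m\sigma_w^2}n\int_0^T\mathbb E\,e^{-2(R_T-R_t)}\mathrm dt .
$$
Multiplying $Z$ on the left by an orthogonal matrix preserves its law and leaves $R$ unchanged. Averaging over such matrices gives
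$$
\mathbb E\bigl[e^{-2R_T}|P_0x_0|^2\bigr]=\tfrac md|x_0|^2\psi(T). \tag{15}
$$
By stationarity the integrand above is $\psi(T-t)$. Hence $\mathbb E|x_T|^2\ge\mathcal E(T)$.

*The bounds on $\psi$.* The lower bound in (6) follows from Jensen's inequality and (13). For the upper bound, let $\beta=2/m$, so that $\beta(\beta+m-1)\le2$. The positive local martingale $\exp(\beta K-\beta^2R)$ has mean at most $1$, and (11) gives
$$
\mathbb E\bigl[e^{\beta(\ell_t-\ell_0)}e^{-2R_t}\bigr]\le e^{-\beta t\operatorname{tr}M}.
$$
A comparison of covariances shows that the time reversal of $Z$ has the law (1), with the same $Q$ and with $M$ replaced by $C^{-1}M^\top C$. This matrix has the same trace as $M$. So the last inequality also holds with $\ell_t$ and $\ell_0$ exchanged. Averaging the two and using $\cosh\ge1$ proves (6). Integrating (6) gives (7). ∎

### A.4 Proof of Theorem 4.1

**Lemma A.1.** *Let $m\ge1$ and $T>0$. As $g=\min(\gamma,\underline\lambda)\to\infty$,*
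$$
\Phi_T^\top\Phi_T\to e^{-2R_T}\,\bigl(\tfrac1n\mathbf 1\mathbf 1^\top\otimes P_0\bigr)\qquad\text{in probability.}
$$
*For the propagator of $\dot x=-gZZ^\top x$, the same holds with limit $e^{-2R_T}P_0$. In both cases $\|\Phi_T\|\to e^{-R_T}$ and $|\Phi_T|^2\to me^{-2R_T}$ in probability.*

*Proof.* Take $\sigma_w=0$ and fix an initial state. Put
$$
\Delta=\tfrac1n\sum_i|x^i-x|^2,\qquad V=|(I-P)x|^2+\Delta,\qquad U=\tfrac1n\sum_i|x^i|^2=F+V .
$$
Then $\dot U=-2D$, where
$$
D=\frac\gamma n\sum_i\langle x^i,Z^i\rangle^2+\frac1n\sum_{i,j}L_{ij}\langle x^i,x^j\rangle\ge g\Bigl(\frac1n\sum_i\langle x^i,Z^i\rangle^2+\Delta\Bigr).
$$
Hence $\int_0^TD\,\mathrm dt\le U_0/2$, and
$$
|Z^\top x|^2\le2\sum_i\langle x^i,Z^i\rangle^2+2n|Z|^2\Delta\le2n(1+|Z|^2)D/g .
$$
For the second flow these conclusions hold with $\Delta=0$, $U=|x|^2$ and $D=g|Z^\top x|^2$.

Recall that $c=G^{-1}Z^\top x$ and $(I-P)x=Zc$. On $[0,T]$ we therefore have $V+|Sc|^2\le\kappa D/g$, where $\kappa<\infty$ is a random variable determined by the path of $Z$. It follows that $\int_0^TV\,\mathrm dt\to0$ and $\tau_T\to0$ almost surely.

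Also $\langle N\rangle_T\le4e^{2R_T}U_0\tau_T\to0$. By (4), $F_t\to e^{-2R_t}F_0$ uniformly on $[0,T]$, in probability. Since $U$ is nonincreasing, for $0<\delta<T$,
$$
F_T\le U_T\le\frac1\delta\int_{T-\delta}^T(F_t+V_t)\,\mathrm dt .
$$
Letting $g\to\infty$ and then $\delta\to0$ shows that $U_T\to e^{-2R_T}|P_0x_0|^2$ in probability. Polarization gives the matrix limits. Each is $e^{-2R_T}$ times an orthogonal projection of rank $m$. ∎

*Part 1.* We have $-\log\|\Phi_1\|\ge0$. By (9), Lemma A.1 and Fatou's lemma,
$$
\liminf\Lambda(\gamma,L)\ge\mathbb ER_1=\mathbb E\rho_0 .
$$
This value is given by (13). When $m\ge2$, Theorem 3.1 gives the matching bound $\Lambda(\gamma,L)\le\Lambda^*$.

*Part 2.* Condition on $Z$, which is independent of the $W^i$. Variation of constants and stationarity give
$$
\mathbb E\Bigl[\frac1n\sum_i|x^i_T|^2\Bigr]=\frac1n\mathbb E|\Phi_T\mathbf x_0|^2+\frac{\sigma_w^2}n\int_0^T\mathbb E|\Phi_t|^2\,\mathrm dt . \tag{16}
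$$
By Lemma A.1, bounded convergence and (15), this tends to $\mathcal E(T)$.

*Part 3.* It suffices to show that $\mathbb E\|\Phi_t\|^2$ decays exponentially, uniformly for large $g$. Dominated convergence then applies to (16) with $T=\infty$.

Let $\pi$ be the law of $Z_0$. For $b>0$, define an operator on $L^2(\pi)$ by
$$
\mathcal A\varphi(z)=\mathbb E\bigl[\|\Phi_1\|^2\varphi(Z_{1+b})\mid Z_0=z\bigr].
$$
The flow is nonexpansive on every interval, so the Markov property gives $\mathbb E\|\Phi_{k(1+b)}\|^2\le\|\mathcal A\|^k$.

Let $\delta_b$ be the maximal correlation between $Z_0$ and $Z_b$. For jointly Gaussian vectors, the maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence $\delta_b\to0$. The function $\mathbb E[\varphi(Z_b)\mid Z_0=\cdot\,]$ equals the constant $\int\varphi\,\mathrm d\pi$ plus a remainder of norm at most $\delta_b\|\varphi\|_{L^2}$. Since $\|\Phi_1\|\le1$,
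$$
\|\mathcal A\|\le(\mathbb E\|\Phi_1\|^4)^{1/2}+\delta_b .
$$
The first term tends to $(\mathbb Ee^{-4R_1})^{1/2}<1$. For a fixed large $b$, the norm $\|\mathcal A\|$ is therefore at most a constant less than $1$, for all large $g$. ∎

### A.5 Proof of Proposition 4.1

Measure time in units of $\varepsilon$ and $Z$ in units of $\sigma$. Then (10) becomes $\dot x=-h\Sigma x$, with $\Sigma=ZZ^\top$ and $h=\gamma\sigma^2\varepsilon/n$. Put $\theta=x/|x|$ and
$$
\mu_k=\theta^\top\Sigma^k\theta,\qquad v=\mu_2-\mu_1^2\ge0,\qquad w=\mu_3-\mu_1\mu_2\ge0 .
$$
We have $\frac{\mathrm d}{\mathrm dt}\log|x|=-h\mu_1$ and $\dot\theta=-h(\Sigma\theta-\mu_1\theta)$. The generator of $Z$ is $\nabla_Z^2-Z\cdot\nabla_Z$. The generator $\mathcal L$ of $(Z,\theta)$ therefore satisfies
$$
\mathcal L\mu_1=2n-2\mu_1-2hv,\qquad \mathcal L\mu_2=2|Z|^2+(4n+2d+4)\mu_1-4\mu_2-2hw .
$$
To check the second formula, take $\theta$ to be the first basis vector. Let $p^\top$ be the first row of $Z$, and let $Z_\perp$ hold the other rows. Then $\mu_2=|p|^4+|Z_\perp p|^2$, whose Laplacian is $(4n+8)|p|^2+2|Z_\perp|^2+2(d-1)|p|^2$.

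Let a bar denote the limit of $\frac1T\int_0^T\mathbb E[\,\cdot\,]\,\mathrm dt$, along a sequence $T\to\infty$ on which all the averages below converge. Since $\mu_k\le|Z|^{2k}$, Dynkin's formula gives $\overline{\mathcal L\mu_k}=0$. That is,
$$
\bar\mu_1+h\bar v=n,\qquad 2\bar\mu_2+h\bar w=nd+(2n+d+2)\bar\mu_1 . \tag{17}
$$
Cauchy–Schwarz gives $\mu_1\mu_3\ge\mu_2^2$, so $\mu_1w\ge\mu_2v\ge v^2$. A second application gives $\bar v^2\le\bar\mu_1\bar w$. With the first identity in (17), this shows that $\bar\mu_1>0$.

Put $\xi=\bar v/\bar\mu_1\ge0$, so that $n/\bar\mu_1=1+h\xi$. Dividing the second identity by $\bar\mu_1$ gives
$$
2\xi+h\xi^2\le d(1+h\xi)+2n+d+2 .
$$
Equivalently, $(\xi-d)(2+h\xi)\le2n+2$. Hence $\xi\le d+n+1$.

By rotation invariance, $\mathbb E\log|\Phi_T\theta_0|$ is the same for all unit vectors $\theta_0$. Averaging over $\theta_0$ shows that it differs from $\mathbb E\log\|\Phi_T\|$ by at most a constant depending on $d$. So the rate in rescaled time is $h\bar\mu_1=hn/(1+h\xi)$. In the original units,
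$$
\frac1{\Lambda_\gamma}=\frac1{\gamma\sigma^2}+\frac{\varepsilon\xi}n,\qquad 0\le\xi\le d+n+1 .
$$
The remaining inequality follows from Theorem 3.1 if $n\le d-2$, and is trivial otherwise. ∎

### A.6 Proof of Theorem 5.1

Rescale time so that $\varepsilon=1$, and absorb the factor $1/n$ of (3) into $a$.

*Repeating a block.* Let $A_t\in\mathbb R^{n\times d}$, $0\le t\le1$, be a causal functional of $Z$. Define
$$
\Psi=I+\int_0^1Z_tA_t\,\mathrm dt,\qquad \Gamma=\int_0^1|Z_t||A_t|\,\mathrm dt,
$$
and suppose that $A$ has continuous paths and $\mathbb E\Gamma<\infty$. On $[j,j+1)$, use the signal obtained by shifting $A$ by time $j$ and applying it to $x_j$. Writing $\Psi_j,\Gamma_j$ for the shifted copies, we have on that interval
$$
|x_t|\le(1+\Gamma_j)\,|x_0|\prod_{i<j}\|\Psi_i\| .
$$
A stationary Gaussian process with a spectral density is mixing. The ergodic theorem therefore gives $\Gamma_j/j\to0$ and
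$$
r\ge-\mathbb E\log\|\Psi\|\qquad\text{almost surely.} \tag{18}
$$

*Integer order, upper bound.* The process $(1+\mathrm d/\mathrm dt)^\nu Z$ is white noise. So the $d\times n\nu$ matrix $Y=(Z,Z',\dots,Z^{(\nu-1)})$ solves an equation of the form (1). All eigenvalues of its drift matrix $M$ equal $1$, so $\operatorname{tr}M=n\nu$. Its row covariance is positive definite because the spectral density is positive. Every update along the columns of $Z$ is an update along the columns of $Y$. Theorem 3.1 thus gives the upper bound when $n\nu\le d-2$.

*Integer order, lower bound.* Let $\Phi$ be the propagator of $\dot x=-gYY^\top x$. If $n\nu\le d-1$, then Lemma A.1, Fatou's lemma and (13), all applied to $Y$, show that $\liminf_{g\to\infty}(-\mathbb E\log\|\Phi_1\|)$ is at least the value claimed in the Theorem. If $n\nu\ge d$, then $Y_tY_t^\top$ is almost surely positive definite near $t=0$. In that case $\|\Phi_1\|\to0$, and the same conclusion holds.

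It remains to imitate $\Phi_1$, for fixed $g$, using only the columns of $Z$. We have
$$
\Phi_1=I+\sum_{j<\nu}\int_0^1Z^{(j)}_tb_j(t)\,\mathrm dt,\qquad b_j(t)=-g\,(Z_t^{(j)})^\top\Phi_t .
$$
Let $b_j^\delta$ be the convolution of $b_j\mathbf 1_{[0,1-\delta]}$ with a smooth probability density compactly supported in $(0,\delta)$. Then $b_j^\delta$ is causal, smooth and compactly supported in $(0,1)$. It tends to $b_j$ in $L^1[0,1]$ as $\delta\to0$.

Take $A=\sum_j(-1)^j(b_j^\delta)^{(j)}$. Integration by parts gives
$$
\Psi=I+\sum_j\int_0^1Z^{(j)}_tb_j^\delta(t)\,\mathrm dt\ \longrightarrow\ \Phi_1\qquad\text{almost surely.}
$$
For each $\delta$, the variable $\Gamma$ is at most a constant times $\sup_{[0,1]}|Y|^2$, which is integrable. Moreover $\|\Psi\|\le1+\nu g\sup_{[0,1]}|Y|^2$ for all $\delta$. The reverse Fatou lemma gives
$$
\limsup_{\delta\to0}\mathbb E\log\|\Psi\|\le\mathbb E\log\|\Phi_1\| .
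$$
Together with (18), this settles the integer case.

*Fractional order.* We use only the first column $z$ of $Z$. With the convention $\hat k(\omega)=\int e^{-i\omega t}k(t)\,\mathrm dt$, normalize the entries of $z$ to have covariance $\frac1{2\pi}\int e^{i\omega t}f(\omega)\,\mathrm d\omega$, where $f(\omega)=(1+\omega^2)^{-\nu}$.

Fix a smooth probability density $k$ compactly supported in $(0,1)$. Put $k_\lambda(t)=k(\lambda t)$, and define a filter $h$ by
$$
\hat h(\omega)=(1+i\omega)^{2\nu}\,\hat k_\lambda(\omega).
$$
Then $h$ is a real Schwartz function. It is supported in $[0,\infty)$: for an integer $j>2\nu$, it is a constant multiple of the convolution of $(1+\mathrm d/\mathrm dt)^jk_\lambda$ with $t^{j-2\nu-1}e^{-t}\mathbf 1_{t>0}$.

The process $w=h*z$ is thus causal, and $\mathbb E[z_tw_t^\top]=\alpha_\lambda I$, where
$$
\alpha_\lambda=\frac1{2\pi}\int\hat hf\,\mathrm d\omega=\frac1{2\pi}\int\hat k(\omega)\,e^{2i\nu\arctan(\lambda\omega)}\,\mathrm d\omega .
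$$
By dominated convergence and $k(0)=0$,
$$
\lim_{\lambda\to\infty}\alpha_\lambda=\frac1{2\pi}\int\hat k(\omega)\,e^{i\pi\nu\operatorname{sgn}\omega}\,\mathrm d\omega=\frac{\sin\pi\nu}{\pi}\int\frac{k(t)}t\,\mathrm dt\ne0 . \tag{19}
$$

Let $\Xi=\int k(t)z_tw_t^\top\mathrm dt$, so that $\mathbb E\Xi=\alpha_\lambda I$. By the Gaussian fourth-moment formula and Cauchy–Schwarz, each entry of $\Xi$ has variance at most
$$
\frac2{(2\pi)^2}\iint|\hat k(\omega+\omega')|^2\,|\hat h(\omega)|^2f(\omega)f(\omega')\,\mathrm d\omega\,\mathrm d\omega' .
$$
We have $f(\omega')\le2^\nu(1+(\omega+\omega')^2)^\nu f(\omega)$ and $|\hat h|f=|\hat k_\lambda|$. Since $\hat k$ decays rapidly, the variance is at most a constant times $\int k_\lambda^2=O(1/\lambda)$.

For large $\lambda$, let the first row of $A_t$ be $-k(t)w_t^\top/\alpha_\lambda$, and let its other rows vanish. Then $\mathbb E\Gamma<\infty$ and $\Psi=I-\Xi/\alpha_\lambda$. By (19), $\mathbb E|\Psi|^2=O(1/\lambda)$. Finally, (18) and Jensen's inequality give
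$$
r\ge-\tfrac12\log\mathbb E|\Psi|^2\ge\tfrac12\log\lambda-O(1),
$$
which is unbounded as $\lambda\to\infty$. ∎
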